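\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fs}{f^{\mathrm{SAM}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Sharpness-Aware Minimization Can Hallucinate Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) can converge to hallucinated minimizers. These are non-stationary points $x$ whose perturbed point $x^+$ is, in nondegenerate cases, a true local minimizer, so returning $x^+$ repairs the failure. We ask whether this repair works at every stable fixed point of SAM, and show that it does not. SAM has attractors, which we call \emph{hallucinated saddles}, at which $x^+$ is a strict saddle of the loss and $x$ is a strict saddle of the SAM loss. We give a second-order criterion that produces them for even losses. It applies to two-layer \texttt{Tanh} networks and to every nonzero saddle of symmetric matrix factorization with simple spectrum. For rank-one factorization we classify the stable fixed points and analyze the global dynamics. From almost every initialization of norm below $\rho/\sqrt2$, where $\rho$ is the perturbation radius, the SAM flow retains only eigenvectors whose eigenvalues lie in or next to $[\rho^2/4,\rho^2/2]$. Both constants are sharp. Under a spectral gap condition and for explicit intervals of radii, the perturbed iterates of small-step SAM converge linearly to a non-leading principal component determined by $\rho$. This happens even at radii too small for any hallucinated minimizer to exist.
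\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization \citep{foret} trains a model with gradients taken at adversarially shifted parameters. Given a loss $f\colon\R^d\to\R$, a radius $\rho>0$ and a step size $\eta>0$, its full-batch form is
\begin{equation}\label{eq:sam}
x^{(k+1)}=x^{(k)}-\eta\,\nabla f\bigl((x^{(k)})^+\bigr),\qquad
x^+:=x+\rho\,u(x),\qquad u(x):=\frac{\nabla f(x)}{\|\nabla f(x)\|}.
\end{equation}
The iteration is usually read as approximate descent on the SAM loss $\fs(x):=f(x^+)$.

\paragraph{An apparent repair for hallucination.}
\citet{park} showed that \eqref{eq:sam} can converge to \emph{hallucinated minimizers}, which are local minimizers of $\fs$ with $\nabla f(x^+)=0\neq\nabla f(x)$. In all of their constructions, $x^+$ is a minimizer of $f$. SAM has then solved the problem and merely reported the wrong one of its two points. Gradient descent avoids strict saddles from almost every initialization \citep{lee}, and one might hope that the perturbed iterates of SAM do the same. This leads to our question:
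\begin{center}
\emph{When SAM converges to a stable fixed point $x$, must $x^+$ be a local minimizer of $f$?}
\end{center}

\paragraph{Hallucinated saddles.}
The answer is no, even for principal component analysis. Take
\[
f(x)=\tfrac14\|xx^\top-M\|_F^2,\qquad M=\diag(\lambda,1,\tfrac14),\qquad \lambda\ge3,\qquad \rho=\sqrt3 .
\]
Gradient flow finds a global minimizer $\pm\sqrt\lambda\,e_1$ from almost every starting point, and there are no hallucinated minimizers. Yet for almost every starting point of norm below $\rho/\sqrt2$ and all sufficiently small $\eta$, we prove that
\[
x^{(k)}\to\pm(\sqrt3-1)e_2,\qquad (x^{(k)})^+\to\mp e_2 .
\]
The first limit is not stationary, and the second is a strict saddle. The loss at each exceeds $\min f$ by at least $(\lambda^2-1)/4$.

\paragraph{Our results.}
We first identify a mechanism. If $f$ is even, a saddle $z$ creates a fixed point of SAM near its mirror image $-z$. The sign of one scalar decides whether this point attracts, regardless of how many descent directions $z$ has (Theorem~\ref{thm:mirror}). We then study rank-one factorization, where we determine the stable fixed points at every radius (Theorem~\ref{thm:class}) and the part of the spectrum that survives the dynamics (Theorem~\ref{thm:band}). These lead to our main result, convergence to a hallucinated saddle from random initialization (Theorem~\ref{thm:global}).

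\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{0pt}
\item We show that SAM can converge linearly, from open sets of initializations, to strict saddles of its own surrogate $\fs$, of arbitrarily large index.
\item We find such attractors in matrix factorization of every rank and in two-layer \texttt{Tanh} networks.
\item We prove that on rank-one factorization the radius selects a band of the spectrum, with sharp endpoints.
\item We prove that a pair of hallucinated saddles can attract almost every initialization in an explicit ball around the origin.
\end{itemize}

\subsection{Related work}

\paragraph{Non-stationary limits of SAM.}
\citet{si} gave a one-dimensional example in which SAM converges to a non-stationary point, and \citet{adly} quantified the stationarity floor caused by a fixed radius. The closest work is that of \citet{park}. They construct hallucinated minimizers from a minimizer and a local maximizer, and prove local attraction when $I+\rho\nabla u$ has positive definite symmetric part. That condition makes $\fs$ decrease along nearby iterates. It therefore fails at our attractors, which capture points where $\fs$ is lower than at the limit.

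\paragraph{Implicit bias in factorized models.}
The dynamics of SAM are well studied on convex quadratics \citep{bartlett}, near manifolds of minimizers \citep{wen}, and on scalar factorization \citep{dai}. \citet{moon} found that gradient normalization makes SAM amplify minor features in diagonal linear networks with logistic loss. Like them, we compare coordinatewise growth rates along a rescaled flow. For Euclidean SAM their effect is transient: when the loss tends to zero, the limit direction agrees with that of gradient descent. For the $\ell_\infty$ variant, they show that the initialization can select a minor feature permanently. In our setting, Euclidean SAM selects a minor component permanently, and the radius determines which one.

\paragraph{Differences from prior work: hallucinated saddles vs.\ saddle trapping.}
\citet{kim} and \citet{compagnoni} showed that a true saddle can attract SAM, because the perturbation adds a multiple of the squared Hessian to the linearization. \citet{jacobsen} use a related linearization. In that regime the iterate stays near the saddle, and the normalized perturbation carries $x^+$ a distance $\rho$ away from it. Here $x^+$ converges to the saddle, and the iterate converges to a non-stationary point at which \eqref{eq:sam} is smooth. Theorem~\ref{thm:mirror} borrows the squared-Hessian idea, with the two factors coming from different points of the landscape.

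\subsection{Notation and terminology}

All losses are $C^\infty$, and $\Omega:=\{x:\nabla f(x)\ne0\}$. Subscripts on vectors denote coordinates in the standard basis $e_1,\dots,e_d$, and $H^\dagger$ is the pseudoinverse of $H$. The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian. A \emph{strict saddle} is a critical point of positive index. A critical point is \emph{Morse--Bott} if it lies on a connected smooth manifold $Z$ of critical points with $T_yZ=\ker\nabla^2f(y)$ for all $y\in Z$. The loss and the index are constant on $Z$, and nondegenerate critical points are the case $\dim Z=0$. The \emph{SAM flow} is the equation $\dot x=-\nabla f(x^+)$ on $\Omega$.

\section{Existence of hallucinated saddles}\label{sec:exist}

We begin with a stability notion that does not require $\fs$ to decrease.

\begin{definition}[Hallucinated saddles]
A point $x\in\Omega$ is a \emph{stall point} if $\nabla f(x^+)=0$, and $x^+$ is then its \emph{target}. A \emph{hallucinated saddle} is a stall point whose target is a strict saddle of $f$.
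\end{definition}

\paragraph{The linearized update.}
For $x\in\Omega$, put $\tau:=\|\nabla f(x)\|/\rho$ and $P:=I-uu^\top$. The Jacobians of $x\mapsto x^+$ and $x\mapsto\nabla f(x^+)$ are, respectively,
\begin{equation}\label{eq:jac}
A=I+\tau^{-1}P\,\nabla^2f(x),\qquad J=\nabla^2f(x^+)\,A .
\end{equation}
We call a stall point \emph{stable} if its target is Morse--Bott and $J$ has $\operatorname{rank}\nabla^2f(x^+)$ eigenvalues with positive real part, counted with multiplicity.

\begin{lemma}\label{lem:attract}
Let $\bar x$ be a stable stall point whose target lies on the critical manifold $Z$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] There are a neighborhood $V$ of $\bar x$ and $\eta_0>0$ such that, for all $x^{(0)}\in V$ and $\eta\in(0,\eta_0]$, the iterates \eqref{eq:sam} converge linearly to a stall point with target in $Z$. If $\dim Z=0$, the limit is $\bar x$.
\item[(ii)] The point $\bar x$ is critical for $\fs$, and its index equals the index of $\bar x^+$ for $f$.
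\end{enumerate}
\end{lemma}

The proof is a standard contraction argument, given in Appendix~\ref{app:attract}.

\paragraph{One dimension rules out stable hallucinated saddles.}
If $d=1$, then $P=0$ and $J=f''(x^+)$, so the target of a stable stall point is a local minimizer. When $d\ge2$, the matrix $A$ can reverse exactly the directions in which $\nabla^2f(x^+)$ is negative.

\subsection{Existence for even losses}

\begin{theorem}\label{thm:mirror}
Suppose $f(-x)=f(x)$ for all $x$. Let $z$ be a Morse--Bott critical point with critical manifold $Z$ and Hessian $H$, and assume
\begin{equation}\label{eq:crit}
z\in\range H\qquad\text{and}\qquad z^\top H^\dagger z>0 .
\end{equation}
Then there is $\varepsilon>0$ such that, for every $\rho\in(2\|z\|-\varepsilon,\,2\|z\|)$, SAM has a stable stall point with target in $Z$. If $z$ is a strict saddle, this point is a hallucinated saddle.
\end{theorem}

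\begin{proof}[Sketch of proof]
Near the critical point $-z$ we find points whose gradient is small and aimed at $Z$. At such points $\tau$ is small and both Hessians in \eqref{eq:jac} are close to $H$, so $\tau J$ is close to $HPH$. This matrix is positive semidefinite whatever the index of $z$ is. On $\range H$ it has one null direction, and the corresponding eigenvalue of $J$ has the sign of $z^\top H^\dagger z$. Appendix~\ref{app:mirror} contains the full proof.
\end{proof}

\paragraph{Interpreting the condition.}
Suppose $H$ is invertible. Adding weight decay $\frac\gamma2\|x\|^2$ moves $z$ along a curve of critical points with $\frac{d}{d\gamma}\|z\|^2=-2z^\top H^{-1}z$ at $\gamma=0$. Thus \eqref{eq:crit} says that weight decay shrinks $z$.

\subsection{Existence in matrix factorization and neural networks}

From now on, $M=\diag(\lambda_1,\dots,\lambda_d)$ with $d\ge2$ and $\lambda_1>\dots>\lambda_d>0$. SAM commutes with orthogonal changes of coordinates, so this covers all positive definite matrices with simple spectrum.

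\begin{corollary}\label{cor:mf}
Let $f(U)=\frac14\|UU^\top-M\|_F^2$ on $\R^{d\times m}$, and let $\bar U$ be any nonzero critical point. For all $\rho$ slightly below $2\|\bar U\|_F$, there is a stable stall point with $U^+(U^+)^\top=\bar U\bar U^\top$.
\end{corollary}

Next, fix inputs $X_n\in\R^p$, smooth functions $\ell_n$ and $\gamma\ge0$. The loss of a network of width $m$ is
\[
f_m(x)=\sum_n\ell_n\bigl(h_x(X_n)\bigr)+\frac\gamma2\|x\|^2,\qquad
h_x(X)=\sum_{i=1}^m a_i\tanh(w_i^\top X),\qquad x=(a_i,w_i)_{i\le m}.
\]
Hidden biases can be included by appending a constant to the inputs.

\begin{corollary}\label{cor:tanh}
Let $z\ne0$ be a local minimizer of $f_k$ with positive definite Hessian. Suppose that $g:=\sum_n\ell_n'(h_z(X_n))X_n$ satisfies $\|g\|>\gamma$. Then, for each $m>k$ and all $\rho$ slightly below $2\|z\|$, the loss $f_m$ has a stable hallucinated saddle. Its target has index $m-k$ and computes the function $h_z$.
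\end{corollary}

A wide network can therefore be attracted to a point where the perturbed model uses only $k$ neurons, although activating any other neuron would lower the loss. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Dynamical properties of hallucinated saddles}\label{sec:dyn}

The results above are local and concern special radii. To see whether SAM reaches hallucinated saddles from an ordinary initialization, we now take
\begin{equation}\label{eq:pca}
f(x)=\tfrac14\|xx^\top-M\|_F^2,\qquad \nabla f(x)=(\|x\|^2I-M)x .
\end{equation}
The critical points are $0$ and $\pm\sqrt{\lambda_j}\,e_j$, and all are nondegenerate. The point $\sqrt{\lambda_j}\,e_j$ has index $j-1$ and loss $\min f+(\lambda_1^2-\lambda_j^2)/4$.

\subsection{Hallucinated saddles can be attractors at small radii}

Set $\lambda_{d+1}:=0$. With $a=\lambda_j$ and $b=\lambda_{j+1}$, define
\[
\omega_j:=(a+b)\max\Bigl\{1,\ \frac{a^2+4ab-b^2}{a(3a-b)}\Bigr\},\qquad
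\pi_j:=\frac{(a+b)^2}{a}.
\]
These satisfy $\omega_j\le\pi_j<4\lambda_j$.

\begin{theorem}\label{thm:class}
For the loss \eqref{eq:pca}, no stable stall point has target $0$. A stable stall point with target $\sqrt{\lambda_j}\,e_j$ exists if and only if
\[
\omega_j<\rho^2<4\lambda_j\qquad\text{and}\qquad\rho^2\ne\pi_j .
\]
If $\rho^2>\pi_j$, it is the point $-(\rho-\sqrt{\lambda_j})e_j$. If $\rho^2<\pi_j$, there are two such points, each with support $\{j,j+1\}$ and norm below $\rho/\sqrt2$. Moreover, there are no hallucinated minimizers when $\rho^2\le\lambda_1$.
\end{theorem}

The proof is in Appendix~\ref{app:class}.

\paragraph{Slowly decaying spectra.}
If $b>a/3$, then $\omega_j<4b$, because
\[
4ab(3a-b)-(a+b)(a^2+4ab-b^2)=(a-b)(6ab-a^2-b^2)>0 .
\]
Hence, when all ratios $\lambda_{j+1}/\lambda_j$ with $j<d$ exceed $1/3$, consecutive intervals overlap. Stable hallucinated saddles then exist at all but finitely many radii in $(\sqrt{\lambda_d},2\sqrt{\lambda_2})$. Their onset is set by the smallest eigenvalue, whereas that of hallucinated minimizers is set by the largest.

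\subsection{The radius selects a band of the spectrum}

Call $x$ \emph{admissible} if $\|x\|<\rho/\sqrt2$ and no coordinate of $x$ vanishes. The next result has no gap assumption and holds at every radius.

\begin{theorem}\label{thm:band}
Let $x(t)$, $0\le t<T$, be the maximal solution of the SAM flow for \eqref{eq:pca} from an admissible point. Then $x(t)$ remains admissible, and for $1\le i<d$ the following hold as $t\to T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] if $\lambda_i+\lambda_{i+1}>\rho^2$, then $x_i/x_{i+1}\to0$;
\item[(ii)] if $\lambda_i+\lambda_{i+1}<\rho^2/2$, then $x_{i+1}/x_i\to0$.
\end{enumerate}
In particular, $x_j/\|x\|\to0$ unless $\lambda_j$ is a nearest eigenvalue to some point of $[\rho^2/4,\rho^2/2]$.
\end{theorem}

Here $T$ is finite only if the flow reaches a critical point of $f$, where SAM is undefined.

\begin{proof}[Sketch of proof]
Put $R=\|x^+\|^2$ and $\sigma=\|x\|^2+\tau$. After a change of time, the flow becomes
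\[
x_i'=-(\lambda_i-\sigma)(\lambda_i-R)\,x_i .
\]
It therefore favors the eigenvalues closest to $(R+\sigma)/2$. The triangle inequality gives $R+\sigma\ge\rho^2/2$, which proves (ii). There is no matching pointwise upper bound. For (i), we show that $\sigma$ decreases whenever $[\sigma,\rho^2-\sigma]$ contains no eigenvalue, and then eliminate the large eigenvalues one at a time. Appendix~\ref{app:band} contains the full proof.
\end{proof}

\paragraph{Both endpoints are sharp.}
For $\omega_i<\rho^2<\pi_i$, Theorem~\ref{thm:class} gives an open set of admissible points from which $x_i/x_{i+1}$ has a finite nonzero limit. If $\lambda_{i+1}\le0.4\lambda_i$, then $\omega_i=\lambda_i+\lambda_{i+1}$, so $\rho^2$ in (i) cannot be replaced by a smaller multiple of $\rho^2$. As $\lambda_{i+1}/\lambda_i\to1$, we have $(\lambda_i+\lambda_{i+1})/\pi_i\to1/2$, so $\rho^2/2$ in (ii) cannot be replaced by a larger multiple.

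\subsection{Hallucinated saddles can attract random initializations}

\begin{theorem}\label{thm:global}
Let $1<j<d$, and assume $\lambda_{j+1}\le\lambda_j/2$ and
\begin{equation}\label{eq:window}
2(\lambda_j+\lambda_{j+1})<\rho^2<\min\{4\lambda_j,\ \lambda_{j-1}+\lambda_j\}.
\end{equation}
For every admissible $x^{(0)}$ there is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$, the SAM iterates for \eqref{eq:pca} satisfy
\[
x^{(k)}\to\pm(\rho-\sqrt{\lambda_j})\,e_j,\qquad (x^{(k)})^+\to\mp\sqrt{\lambda_j}\,e_j
\]
at a linear rate, where $\pm$ is the sign of $x^{(0)}_j$. The SAM flow has the same limit. The limit is a hallucinated saddle whose target has index $j-1$.
\end{theorem}

The proof is in Appendix~\ref{app:global}. Theorem~\ref{thm:band} aligns the flow with $e_j$. The remaining difficulty is that the true saddles $\pm\sqrt{\lambda_j}\,e_j$ also lie in the invariant ball, and the flow is discontinuous there. We show that no admissible trajectory converges to them.

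\paragraph{Interpretation.}
If $x^{(0)}$ is drawn from any density on the ball of radius $\rho/\sqrt2$, the conclusion holds with probability tending to one as $\eta\to0$. For example, if $\lambda_i=3^{-i}$, then \eqref{eq:window} reads $\frac83\lambda_j<\rho^2<4\lambda_j$. Each component $1<j<d$ then has its own interval of radii, and smaller radii select worse components. At the limit, $\nabla f(x^+)=0\ne\nabla f(x)$ and $f(x^+)<f(x)$. These are the two signatures that \citet{park} monitor, so those diagnostics alone cannot tell whether $x^+$ is a minimizer.

\section{Conclusion}

The perturbed iterates of SAM do not inherit the saddle avoidance of gradient descent. They can converge to strict saddles in standard models, and on rank-one factorization they can do so from almost every small initialization. Returning $x^+$ is therefore not a general remedy for hallucination.

Our results concern full-batch updates with small steps. The global theorems are limited to rank one and to initializations of norm below $\rho/\sqrt2$, so they do not cover a warm start that leaves this ball. For higher rank and for \texttt{Tanh} networks we prove only local attraction, and the size of those basins remains open.

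\appendix

\section{Omitted details for Section~\ref{sec:exist}}

\subsection{Proof of Lemma~\ref{lem:attract}}\label{app:attract}

Let $H=\nabla^2f(\bar x^+)$ and $n=\operatorname{rank}H$. Near $\bar x^+$, write $Z=\{\psi=0\}$ for a submersion $\psi$ into $\R^n$. Since $\nabla f$ vanishes on $Z$, Hadamard's lemma gives $\nabla f=W\psi$ for a smooth $d\times n$ matrix function $W$. Put $\phi(x)=\psi(x^+)$. Then $J=W(\bar x^+)D\phi(\bar x)$ has the same nonzero eigenvalues as the $n\times n$ matrix $C=D\phi(\bar x)W(\bar x^+)$. Thus all eigenvalues of $C$ have positive real part. By Lyapunov's theorem, there are $\mu>0$ and an inner product on $\R^n$, with norm $|\cdot|$, such that $\langle v,Cv\rangle\ge3\mu|v|^2$ for all $v$.

One SAM step from $x$ to $\tilde x$ satisfies
\[
\phi(\tilde x)=(I-\eta\tilde C)\phi(x),\qquad
\tilde C=\int_0^1D\phi\bigl(x+t(\tilde x-x)\bigr)\,dt\;W(x^+).
\]
For $x$ in a small closed ball $B\subset\Omega$ around $\bar x$ and for small $\eta$, we have $|\tilde C-C|\le\mu$. Hence, for small $\eta$,
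\[
|\phi(\tilde x)|^2\le\bigl(1-4\mu\eta+\eta^2(|C|+\mu)^2\bigr)|\phi(x)|^2\le(1-\mu\eta)^2|\phi(x)|^2 .
\]
While the iterates stay in $B$, the $k$th step has length at most $C_1\eta(1-\mu\eta)^k|\phi(x^{(0)})|$ for a constant $C_1$. These bounds sum to $C_1|\phi(x^{(0)})|/\mu$. If $x^{(0)}$ is close enough to $\bar x$, independently of $\eta$, the iterates therefore stay in $B$ and converge linearly to a zero of $\phi$. If $n=d$, then $J$ is invertible, and $\bar x$ is the only such zero in a small enough $B$. This proves (i).

Since $\nabla f(\bar x^+)=0$, the chain rule gives $\nabla\fs(\bar x)=0$ and $\nabla^2\fs(\bar x)=A^\top HA$. The matrix $HA$ has rank $n$, so $A$ maps onto $\R^d/\ker H$. Hence $A^\top HA$ and $H$ have the same index, which proves (ii). \qed

\subsection{Full proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

\paragraph{Construction.}
Evenness gives $\nabla f(-z)=0$ and $\nabla^2f(-z)=H$. We seek $x=-z+\tau\zeta$, with $\zeta\in\range H$, and $y\in Z$ such that $\nabla f(x)=\tau(y-x)$. It suffices to solve
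\[
\int_0^1\nabla^2f(-z+t\tau\zeta)\,\zeta\,dt=y+z-\tau\zeta .
\]
At $\tau=0$, this has the solution $(\zeta,y)=(2H^\dagger z,z)$. The linearization $(\delta\zeta,\delta y)\mapsto H\delta\zeta-\delta y$ is an isomorphism from $\range H\times\ker H$ onto $\R^d$. The implicit function theorem gives smooth solutions $\zeta(\tau),y(\tau)$ near $\tau=0$.

For small $\tau>0$, the point $x(\tau)$ is a stall point with target $y(\tau)$ at radius $\rho(\tau)=\|y-x\|$, and $\tau=\|\nabla f(x)\|/\rho$ as in \eqref{eq:jac}. Let $\hat z=z/\|z\|$. Since $y'(0)\in\ker H$ is orthogonal to $z$,
\[
\rho(0)=2\|z\|,\qquad \rho'(0)=\hat z^\top\bigl(y'(0)-\zeta(0)\bigr)=-\frac{2z^\top H^\dagger z}{\|z\|}<0 .
\]
Thus small $\tau>0$ cover all radii slightly below $2\|z\|$.

\paragraph{Stability.}
Write $H_x,H_y$ for the Hessians at $x(\tau),y(\tau)$. The vector $u=(y-x)/\|y-x\|$ is smooth through $\tau=0$, where it equals $\hat z$. Let the columns of $E(\tau)$ be a smoothly varying orthonormal basis of $\range H_y=(T_yZ)^\perp$. Since $\range J\subseteq\range H_y$, it suffices to show that all eigenvalues of
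\[
C(\tau):=E^\top(H_yPH_x+\tau H_y)E=\tau E^\top JE
\]
have positive real part for small $\tau>0$.

The matrix $C(0)=E^\top HPHE$ is positive semidefinite, and its kernel is spanned by $v=E(0)^\top H^\dagger\hat z$. By continuity, all eigenvalues but one keep positive real part. The remaining eigenvalue $\mu(\tau)$ is simple and real, and $\mu'(0)=v^\top C'(0)v/\|v\|^2$ because $C(0)$ is symmetric. Both $H_yEv$ and $H_xEv$ equal $u+O(\tau)$, so their images under $P$ are $O(\tau)$. Therefore
\[
v^\top C(\tau)v=(PH_yEv)^\top(PH_xEv)+\tau\,v^\top E^\top H_yEv=\tau\,\hat z^\top H^\dagger\hat z+O(\tau^2).
\]
Hence $\mu'(0)>0$, as required. \qed

\subsection{Proofs of Corollaries~\ref{cor:mf} and~\ref{cor:tanh}}\label{app:cor}

Both losses are even, so we verify the other hypotheses of Theorem~\ref{thm:mirror}. The critical points involved are classical; see \citet{baldi} for factorization and \citet{fukumizu} for embeddings of narrow networks.

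\begin{proof}[Proof of Corollary~\ref{cor:mf}]
Criticality gives $M\bar U\bar U^\top=(\bar U\bar U^\top)^2$. Hence $\bar U=\sum_{i\in S}\sqrt{\lambda_i}\,e_iq_i^\top$ for a nonempty set $S$ and orthonormal vectors $q_i\in\R^m$. Varying the $q_i$ gives a manifold $Z$ of critical points on which $UU^\top$ is constant. For a direction $D\in\R^{d\times m}$, put $D_{li}=e_l^\top Dq_i$. The Hessian form is
\[
\frac12\sum_{i,l\in S}\bigl(\sqrt{\lambda_l}D_{il}+\sqrt{\lambda_i}D_{li}\bigr)^2
+\sum_{l\notin S}\Bigl(\sum_{i\in S}\lambda_iD_{li}^2-\lambda_l\|D^\top e_l\|^2\Bigr).
\]
The second sum is nondegenerate in the rows outside $S$, because the eigenvalues are distinct and positive. The kernel thus consists of the $D$ whose rows outside $S$ vanish and for which the first sum is zero. This is $T_{\bar U}Z$, so $\bar U$ is Morse--Bott. Each $e_iq_i^\top$ is an eigenvector of the Hessian with eigenvalue $2\lambda_i$. Hence $\bar U\in\range H$ and $\langle\bar U,H^\dagger\bar U\rangle=|S|/2>0$.
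\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
Pad $z$ with $m-k$ zero neurons to obtain $\bar z$. To second order, each new neuron contributes $a_i\,g^\top w_i+\frac\gamma2(a_i^2+\|w_i\|^2)$ to the loss. Thus $\bar z$ is critical, and its Hessian $H$ is block diagonal. The blocks are $\nabla^2f_k(z)$ and $m-k$ copies of
\[
\begin{pmatrix}\gamma&g^\top\\ g&\gamma I\end{pmatrix},
\]
whose eigenvalues are $\gamma\pm\|g\|$ and $\gamma$, the last with multiplicity $p-1$. So $\bar z$ has index $m-k$, lies in $\range H$, and satisfies $\bar z^\top H^\dagger\bar z=z^\top\nabla^2f_k(z)^{-1}z>0$.

If $\gamma>0$, then $H$ is invertible. If $\gamma=0$, let $Z$ consist of the nearby points whose first $k$ neurons equal $z$ and whose other neurons satisfy
\[
a_i=0,\qquad\sum_n\ell_n'(h_z(X_n))\tanh(w_i^\top X_n)=0 .
\]
These points are critical and compute $h_z$. Since $g\neq0$, they form a manifold of dimension $(m-k)(p-1)=\dim\ker H$. Hence $\bar z$ is Morse--Bott.
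\end{proof}

For an instance of the hypotheses, take $k=p=1$, $\gamma=0$ and squared loss. Choose three inputs on which the functions $\tanh X$, $X\operatorname{sech}^2X$ and $X$ are linearly independent. Let the labels be $\tanh X_n$ plus a small nonzero vector orthogonal to the first two functions. Then $z=(1,1)$ is critical, its Hessian is positive definite, and $g\ne0$.

\section{Omitted details for Section~\ref{sec:dyn}}

Throughout this appendix, $f$ is the loss \eqref{eq:pca}. For $x\in\Omega$, write
\[
y=x^+,\qquad s=\|x\|^2,\qquad R=\|y\|^2,\qquad c=x^\top y,\qquad \sigma=s+\tau .
\]
From $\nabla f(x)=\tau(y-x)$ and $\|y-x\|=\rho$, we obtain
\begin{equation}\label{eq:basic}
\tau y=(\sigma I-M)x,\qquad R+s=\rho^2+2c .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

We have $\nabla^2f(x)=sI-M+2xx^\top$. By \eqref{eq:jac}, $Ae_l=\tau^{-1}(\sigma-\lambda_l)e_l$ whenever $x_l=0$, and the span of the other basis vectors is invariant under $A$. If $x$ is a multiple of $e_i$, then $Ae_i=e_i$.

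If the target is $0$, then \eqref{eq:basic} forces $x=\pm\rho e_i$ and $\sigma=\lambda_i$ for some $i$. Then $Je_i=-\lambda_ie_i$, so $x$ is not stable.

Now let the target be $\sqrt a\,e_j$, where $a=\lambda_j$. Its Hessian $H$ is diagonal, with $H_{jj}=2a$ and $H_{ll}=a-\lambda_l$ for $l\ne j$. By \eqref{eq:basic}, $x_j\ne0$, and any other nonzero coordinate $x_i$ requires $\sigma=\lambda_i$. There are thus two cases.

\paragraph{Support $\{j\}$.}
The gradient points toward the target exactly when $(\sqrt a-x_j)(x_j^2-a)x_j>0$. This means that $x=-re_j$ with $0<r<\sqrt a$. Then $\rho=\sqrt a+r$, $\tau=r(\sqrt a-r)$ and $\sigma=r\sqrt a<a$. The eigenvalues of $J$ are $2a$ and $(a-\lambda_l)(\sigma-\lambda_l)/\tau$ for $l\ne j$. They are all positive exactly when $\sigma>\lambda_{j+1}$. This gives the range $\pi_j<\rho^2<4a$.

\paragraph{Support $\{j,i\}$.}
Put $b=\lambda_i=\sigma$, $\Delta=a-b$ and $q=\tau/\Delta$. From \eqref{eq:basic} and $s=b-\tau$,
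\[
x_j=-q\sqrt a,\qquad x_i^2=(1+q)(b-qa),\qquad \rho^2=(1+q)(a+b).
\]
Conversely, each $q\in(-1,b/a)$ with $q\Delta>0$ gives two stall points, which differ in the sign of $x_i$.

In the coordinates $(e_j,e_i)$ we have $\rho u=((1+q)\sqrt a,-x_i)$. Define the unit vector $w\perp u$ by $\rho w=(x_i,(1+q)\sqrt a)$. On this plane,
\[
H=\diag(2a,\Delta),\qquad A=uu^\top+\tau^{-1}ww^\top G,\qquad G:=\diag(-\Delta,0)+2xx^\top .
\]
Using $\rho\,x^\top w=\sqrt a\,x_i$ and $\rho\,x^\top Hw=\sqrt a\,x_i(\Delta-q(a+b))$, we find
\[
\rho^2w^\top Gw=(a+b)x_i^2,\qquad \rho^2w^\top GHw=-2aq(a+b)x_i^2,\qquad
\rho^2u^\top Hu=2a^2(1+q)^2+\Delta x_i^2 .
\]
The planar block of $J$ therefore has
\begin{align*}
\det&=2a\Delta\,\frac{w^\top Gw}{\tau}=\frac{2a(b-qa)}{q},\\
\operatorname{tr}&=u^\top Hu+\frac{w^\top GHw}{\tau}=\frac{(1+q)a(3a-b)-(a^2+4ab-b^2)}{\Delta}.
\end{align*}
The other eigenvalues of $J$ are $(a-\lambda_l)(b-\lambda_l)/\tau$. The determinant is positive exactly when $q>0$, that is, when $b<a$. The other eigenvalues are then positive exactly when $i=j+1$. Requiring a positive trace and $0<q<b/a$ gives $\omega_j<\rho^2<\pi_j$. In this range, $s<b<\rho^2/2$.

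\paragraph{No hallucinated minimizers.}
In both cases above, $j=1$ forces $\rho^2>\lambda_1$. So if $\rho^2\le\lambda_1$, every target satisfies $e_1^\top He_1<0$. Also $e_1\in\range A$: the matrix $A$ is invertible when the target is $0$ or the support is $\{j,i\}$, and $\sigma<\lambda_1$ when the support is $\{j\}$. Hence $\nabla^2\fs=A^\top HA$ has a negative eigenvalue at every stall point. \qed

\subsection{Full proof of Theorem~\ref{thm:band}}\label{app:band}

Introduce a new time $\theta$ by $dt=\tau\,d\theta$, and let primes denote $d/d\theta$. By \eqref{eq:basic}, the SAM flow becomes
\begin{equation}\label{eq:flow}
x'=-Kx,\qquad K:=(M-\sigma I)(M-RI).
\end{equation}
Put
\[
v:=R-\sigma,\qquad\delta:=\rho^2-2\sigma,\qquad N:=x^\top Kx/\tau .
\]
By \eqref{eq:basic}, $2c=v-\delta-\tau$, and
\begin{equation}\label{eq:N}
s'=-2\tau N,\qquad N=vc+\tau R,\qquad 2N=v(v-\delta)+\tau(R+\sigma).
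\end{equation}

\paragraph{Invariance.}
On the sphere $s=\rho^2/2$ we have $\delta=-2\tau$, so $2N=(v+\tau)^2+\tau(R+s)>0$. Thus the trajectory stays in the open ball. There $K$ is diagonal and bounded, so each coordinate stays away from zero on bounded intervals of $\theta$. All critical points lie on coordinate axes. Hence the solution is admissible for all $\theta\ge0$, and $\theta\to\infty$ corresponds to $t\to T$.

\paragraph{Proof of (ii).}
For $i\ne l$, \eqref{eq:flow} gives
\begin{equation}\label{eq:ratio}
\bigl(\log|x_i/x_l|\bigr)'=(\lambda_i-\lambda_l)(R+\sigma-\lambda_i-\lambda_l).
\end{equation}
Since $R+\sigma\ge\|y\|^2+\|x\|^2\ge\rho^2/2$, part (ii) follows by taking $l=i+1$.

\medskip
Part (i) rests on the following monotonicity property.

\begin{lemma}\label{lem:sigma}
Let $x\in\Omega$ with $s\le\rho^2/2$. If no eigenvalue of $M$ satisfies $\sigma\le\lambda_l\le\rho^2-\sigma$, then $\sigma'<0$ at $x$.
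\end{lemma}

\begin{proof}
The gradient $g=(sI-M)x$ satisfies $g'=-Kg+s'x$. Hence $\tau'=-\tau\,u^\top Ku+s'\,u^\top x/\rho$. Using \eqref{eq:N} and $2\rho\,u^\top x=R-s-\rho^2$, we obtain
\[
Q:=-\frac{\rho^2\sigma'}{\tau}=\rho^2u^\top Ku+\kappa N,\qquad
\kappa:=\rho^2+R-s=\rho^2+v+\tau>0 .
\]
Put $\alpha_l=\lambda_l-\sigma$. Then
\[
K=\diag\bigl(\alpha_l(\alpha_l-v)\bigr),\qquad \alpha_lx_l=-\tau y_l,\qquad \rho u_l=y_l-x_l,
\]
and by hypothesis no $\alpha_l$ satisfies $0\le\alpha_l\le\delta$. We show that $Q>0$ in four exhaustive cases.

\emph{Case 1: $0\le v\le\delta$.} Here $K$ is positive definite, so both terms of $Q$ are positive.

\emph{Case 2: $v\ge\max\{0,2\delta\}$.} We have $u^\top Ku\ge-v^2/4$ and $\kappa>\rho^2$. By \eqref{eq:N}, $N>v^2/4$. Hence $Q>0$.

\emph{Case 3: $\delta<v<2\delta$.} Let $h=v-\delta\in(0,\delta)$. A negative entry of $K$ has $\delta<\alpha_l<v$. For such $l$, we have $\alpha_l(v-\alpha_l)\le\delta h$ and $\rho^2u_l^2=y_l^2(1+\tau/\alpha_l)^2$. Therefore
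\[
\rho^2u^\top Ku\ge-R(1+\tau/\delta)^2\delta h\ge-R(\delta h+2\tau h+\tau^2).
\]
On the other hand, $\kappa=2R-h+\tau$, $R\ge v\ge2h$, and $R+\sigma=v+2\sigma\ge2h+2\tau$. Hence
\[
\kappa N\ge\bigl(R-\tfrac h2\bigr)\bigl(vh+\tau(R+\sigma)\bigr)
\ge R\delta h+\tfrac12Rh^2+\tfrac32R\tau(h+\tau).
\]
Adding the two bounds gives $Q\ge\frac12R(h^2-\tau h+\tau^2)>0$.

\emph{Case 4: $v<0$.} The identity $\rho^2u_l^2\alpha_l=y_l^2(\alpha_l+2\tau)+x_l^2\alpha_l$ gives
\[
Q=\sum_ly_l^2(\alpha_l+2\tau)(\alpha_l-v)+(\kappa+\tau)N\ge-\tfrac14R(v+2\tau)^2+(\kappa+\tau)N .
\]
Since $s\le\rho^2/2$, we have $\kappa>R$ and $\delta\ge-2\tau$. The latter and \eqref{eq:N} give $2N\ge(v+\tau)^2+\tau(R+s)>0$. Consequently,
\[
(\kappa+\tau)N>(R+\tau)N\ge\tfrac12R\bigl((v+\tau)^2+\tau^2\bigr)\ge\tfrac14R(v+2\tau)^2 . \qedhere
\]
\end{proof}

\paragraph{Proof of (i).}
The indices with $\lambda_i+\lambda_{i+1}>\rho^2$ form an initial segment, and we use induction along it. Fix such an $i$, and put $a=\lambda_i$ and $b=\lambda_{i+1}$. Then $a>\rho^2/2$, and by induction $x_l/x_i\to0$ for all $l<i$.

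We first show that
\begin{equation}\label{eq:limsup}
\limsup_{\theta\to\infty}\sigma\le b .
\end{equation}
The function $\sigma$ is continuous on $\R^d$. For $\varepsilon>0$, consider the compact set $\{s\le\rho^2/2,\ \sigma\ge b+\varepsilon\}$. It contains no critical point, since a critical point has $\sigma=s\in\{0,\lambda_1,\dots,\lambda_d\}$. On this set, $\sigma>b$ and $\rho^2-\sigma<a$, so Lemma~\ref{lem:sigma} applies. By compactness, $\sigma'$ is at most a negative constant there. This proves \eqref{eq:limsup}.

Let $L=\log|x_i/x_{i+1}|$, and fix $\Lambda>0$. We claim that $L'$ is at most a negative constant at all sufficiently late times with $L\ge-\Lambda$. This gives $\limsup L\le-\Lambda$, and (i) follows because $\Lambda$ is arbitrary.

If the claim fails, then by \eqref{eq:ratio} there is a sequence $\theta_n\to\infty$ along which
\[
L\ge-\Lambda\qquad\text{and}\qquad\liminf(R+\sigma)\ge a+b .
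\]
For $l>i+1$, \eqref{eq:ratio} also gives
\[
\Bigl(\frac{\log|x_{i+1}/x_l|}{b-\lambda_l}-\frac{L}{a-b}\Bigr)'=a-\lambda_l>0 .
\]
Hence $x_l/x_{i+1}\to0$ along the sequence. Moreover, $|x_{i+1}|\le e^\Lambda|x_i|$ along the sequence, and $\rho\tau\ge(a-\rho^2/2)|x_i|$. Thus $p:=x/\tau$ is bounded along it, and $p_l\to0$ for $l\notin\{i,i+1\}$.

Pass to a subsequence on which $p,\tau,\sigma,R,c$ converge, and use the same letters for the limits. By \eqref{eq:limsup}, $0\le\sigma\le b$. By \eqref{eq:basic},
\[
\tau R=\tau\sum_{l=i}^{i+1}(\lambda_l-\sigma)^2p_l^2\le a\tau\sum_{l=i}^{i+1}(\lambda_l-\sigma)p_l^2=-ac .
\]
Since $R\ge a+b-\sigma\ge a$, this gives $c\le-\tau$. But then
\[
R+\sigma=\rho^2+2c+\tau\le\rho^2<a+b,
\]
a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Replacing $(M,x,\rho)$ by $(M/\lambda_j,\,x/\sqrt{\lambda_j},\,\rho/\sqrt{\lambda_j})$ only rescales time and the step size. We may therefore assume $\lambda_j=1$ and, by symmetry, $x_j>0$. With $\Delta_l:=1-\lambda_l$, the hypotheses give
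\begin{equation}\label{eq:norm}
2<\rho^2<4,\qquad \tfrac12\le\Delta_l<1\ \ (l>j),\qquad \Delta_l<2-\rho^2\ \ (l<j).
\end{equation}
We need one elementary inequality.

\begin{lemma}\label{lem:psi}
Let $2<\rho^2<4$, and define
\[
\Psi_\Delta(\nu):=2\xi(1-\nu)+\nu\Delta(\xi+\Delta),\qquad\text{where }\xi:=\rho^2-2\nu .
\]
If $\frac12\le\Delta\le1$, then $\Psi_\Delta>0$ on $[-\rho,\rho]$. If $\Delta<2-\rho^2$, then $\Psi_\Delta>0$ on $[0,\rho]$.
\end{lemma}

\begin{proof}
If $\xi=0$, then $\Psi_\Delta=\nu\Delta^2>0$. If $\xi<0$, then $1<\nu<2$ and $|\xi|<2(\nu-1)$, so $\Psi_\Delta\ge\xi^2-\nu\xi^2/4>0$. Assume from now on that $\xi>0$.

Let $\frac12\le\Delta\le1$. If $\nu\le0$, then $\xi>2$, and $\Psi_\Delta=2\xi+|\nu|(2\xi-\Delta(\xi+\Delta))>0$. If $\nu>0$, then
\[
\Psi_\Delta\ge\Psi_{1/2}=\xi\bigl(2-\tfrac32\nu\bigr)+\tfrac14\nu .
\]
This is positive for $\nu\le4/3$. For $\nu>4/3$, the bound $\xi<4-2\nu$ shows that it exceeds $3\nu^2-\frac{39}4\nu+8$, a quadratic with discriminant $-\frac{15}{16}$.

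Now let $\Gamma:=-\Delta>\rho^2-2$ and $\nu\ge0$. Then $\Psi_\Delta=2\xi(1-\nu)+\nu\Gamma(\Gamma-\xi)$ and $\Gamma-\xi>2(\nu-1)$. If $\nu\ge1$, then $\nu\Gamma>\xi$, so $\nu\Gamma(\Gamma-\xi)>2\xi(\nu-1)$. If $\nu<1$ and $\Gamma\ge\xi$, the first term is positive and the second is nonnegative. If $\nu<1$ and $\Gamma<\xi$, then $\nu\Gamma(\xi-\Gamma)<2\xi(1-\nu)$.
\end{proof}

\paragraph{Step 1: three possible limits.}
Consider the flow \eqref{eq:flow}. By \eqref{eq:window} and Theorem~\ref{thm:band}, $x_l\to0$ for all $l\ne j$. At a point $re_j$ of the axis,
\[
x_j'=\begin{cases}
\tau\bigl((\rho-r)^2-1\bigr)(\rho-r),&0<r<1,\\
-\tau\bigl((\rho+r)^2-1\bigr)(\rho+r),&r>1 .
\end{cases}
\]
Take any compact interval in $(0,\rho/\sqrt2\,]$ that avoids $\rho-1$ and $1$. By continuity, at all late times when $x_j$ lies in this interval, $x_j'$ has a fixed sign and is bounded away from zero. So $x_j$ can neither remain in the interval nor cross it infinitely often. Hence $x_j$ converges to $0$, $\rho-1$ or $1$.

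\paragraph{Step 2: the origin is not the limit.}
If $x\to0$, then $\sigma\to0$ and $R\to\rho^2$. By \eqref{eq:flow}, $(\log x_j)'\to\rho^2-1>0$, a contradiction.

\paragraph{Step 3: the true saddle is not the limit.}
Suppose that $x\to e_j$, so that $\tau\to0$ and $\sigma\to1$. Put $\beta=1-s$, $\nu=\beta/\tau$ and $\xi=\rho^2-2\nu$. The $j$th coordinate of $\nabla f(x)=\rho\tau u$ reads $\rho u_j=-\nu x_j$. Together with \eqref{eq:basic}, this gives
\[
|\nu|\le\rho+o(1),\qquad c=s+\rho\,u^\top x=1-\nu+o(1),\qquad R=1+\xi+o(1).
\]
By \eqref{eq:N} and \eqref{eq:flow}, for $l\ne j$,
\begin{equation}\label{eq:beta}
\beta'=\tau\bigl(2\xi(1-\nu)+o(1)\bigr),\qquad
\Bigl(\frac{\beta}{|x_l|}\Bigr)'=\frac{\tau}{|x_l|}\bigl(\Psi_{\Delta_l}(\nu)+o(1)\bigr).
\end{equation}
The factor $\tau/|x_l|\ge|s-\lambda_l|/\rho$ is eventually bounded away from zero.

By \eqref{eq:norm} and Lemma~\ref{lem:psi}, it follows that $\beta/|x_l|\to+\infty$ for each $l>j$. Such an $l$ exists because $j<d$, so $\beta$ and $\nu$ are eventually positive. The second part of the lemma now gives $\beta/|x_l|\to+\infty$ for $l<j$ as well.

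The coordinates of $\nabla f(x)$ are $-\beta x_j$ and $(s-\lambda_l)x_l$. Hence $u\to-e_j$ and $\nu\to\rho$. By \eqref{eq:beta},
\[
\beta'/\tau\to2\rho(2-\rho)(\rho-1)>0 .
\]
Thus $\beta$ is eventually positive and increasing, which contradicts $\beta\to0$.

\paragraph{Step 4: the discrete iteration.}
The flow therefore converges to $\bar x=(\rho-1)e_j$. Since $\pi_j<2(\lambda_j+\lambda_{j+1})<\rho^2<4\lambda_j$, Theorem~\ref{thm:class} and evenness show that $\bar x$ is a stable stall point with target $-e_j$. Let $V$ be the neighborhood from Lemma~\ref{lem:attract}, and choose $t_1$ with $x(t_1)$ in the interior of $V$.

The trajectory on $[0,t_1]$ is a compact subset of $\Omega$, where the vector field is smooth. The iteration \eqref{eq:sam} is Euler's method for this field, so it converges uniformly to the trajectory on $[0,t_1]$ as $\eta\to0$. For all small $\eta$ the iterates thus enter $V$, and Lemma~\ref{lem:attract} gives linear convergence to $\bar x$. The map $x\mapsto x^+$ is smooth near $\bar x$, so the perturbed iterates converge linearly to $-e_j$. \qed

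\end{document}
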